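# On Mistake-Bounded Language Generation against Efficient Enumerators: A Doubly Exponential Random-Oracle Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative to a random oracle, Li, Han, Shi, Jiang and Gao [1] exhibit $N=2^\lambda$ infinite languages on which unbounded search makes no mistakes, while each polynomial-query generator $G$ makes $2^{c_G\lambda}$ expected mistakes on some target. Their examples cost one query each. We ask how many mistakes a source of examples can force when that source is itself efficient. Suppose the enumerator runs in polynomial time, its $t$th example can be produced and tested with $N^{O(1)}t^e$ queries, and the generator has $\mathrm{poly}(\lambda)(t+1)^d$ queries at output $t$. For integers $d\ge e+2$, the optimal worst-case expected number of mistakes is
$$2^{(1+o(1))\,2^{\lambda}/(d-e)}.$$
The upper bound holds for every oracle and every efficiently recognizable collection. One generator achieves it against all such enumerators, including adaptive ones. The lower bound holds almost surely over a random oracle, for a collection that differs from that of [1] at finitely many indices per length and still has a zero-mistake unbounded generator. For $e=0$, the hard enumerator makes at most three queries per round, and its index order is independent of the target.

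## 1 Introduction

Every example in a generation game has to be produced by someone. The model of Kleinberg and Mullainathan [2] charges neither player for computation, and under that convention $N$ languages can be generated with $O(\log N)$ mistakes [4]. Li, Han, Shi, Jiang and Gao [1] charge the generator. For the $N=2^\lambda$ row graphs of a random oracle, they show that $\mathrm{poly}(\lambda)(t+1)^d$ queries at output $t$ lead to $2^{c\lambda}$ mistakes for every $c<1/(d+1)$.

Their bound reflects the time needed to try all seeds. The budget grows with $t$, so after $N^\varepsilon$ rounds a polynomial-query generator can afford this search, and the mistakes stop [1, Proposition C.1]. Their enumerator is also very cheap: it reads off one row in order.

We ask what happens when **both players have a per-round budget**. Can an efficient enumerator keep causing mistakes after the generator can inspect every language? If so, is there any limit? Both answers are yes, and we determine the limit up to a factor $1+o(1)$ in the exponent.

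**From seeds to sets of seeds.** Once the generator can test every seed, it knows which languages are consistent with the examples. It still has to find a new string that lies in all of them. There are $2^N$ possible sets of consistent seeds, and an enumerator with private coins can steer the game into a random one. The relevant search space therefore has size $2^N$.

**Main result.** Say that a polynomial-time enumerator has *degree $e$* if producing its $t$th example and testing it against all $N$ languages takes $N^{O(1)}t^e$ queries. Every polynomial-time enumerator of an efficiently recognizable collection has some degree. Fix integers $e\ge0$ and $d\ge e+2$.

- **A universal ceiling.** Every efficiently recognizable collection has a generator with $(t+1)^d$ queries at output $t$ and the following guarantee. For every oracle, every degree-$e$ enumerator and all large $\lambda$, it makes at most $2^{N/(d-e)+O(\lambda^2)}$ expected mistakes on every target.
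- **A matching floor.** Almost surely over a random oracle, one collection of closure dimension zero and one degree-$e$ enumerator defeat every generator with $\mathrm{poly}(\lambda)(t+1)^d$ queries per output. At all large $\lambda$, some target causes at least $2^{N/(d-e)-5N/\lambda}$ expected mistakes.

Theorem 3.6 gives the full statement. For enumerators with constantly many queries per round, the exponent $\lambda/(d+1)$ of [1] becomes $2^\lambda/d$, and no collection with constant-query membership tests does asymptotically better.

### 1.1 Technique overview

**The generator rehearses the game.** Before playing rounds $T,\dots,2T-1$, the generator simulates the enumerator many times and stores every example it sees. Each simulation faces a generator that uses the examples stored so far. Suppose a simulated generator runs out of safe strings at round $t$, and the next example eliminates no seed. That simulation has then supplied enough strings to prevent the same failure for the same set of seeds.

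**A random rehearsal handles adaptivity.** The real game uses the store from a uniformly chosen stage. It therefore has the law of a rehearsal, even when the enumerator reacts to the generator's outputs. A rehearsal costs about $T^{e+1}$ queries and about $T^{d+1}$ are available. Failures become rare once $T^{d-e}$ exceeds $2^N$.

**A private label selects half of the seeds.** For the lower bound, the enumerator commits to $T$ secrets and attaches a proof of work costing about $T^{e+1}$ queries. The oracle assigns the resulting label a balanced coloring of the seeds. Each opened secret is a new example, and all of them reveal the same bit, namely the color of the target.

**Safe outputs require a matching label.** The generator cannot open a commitment itself, so it needs another label with essentially the same coloring. Finding one costs about $2^NT^{e+1}$ queries. This exceeds its budget until $T^{d-e}$ is about $2^N$.

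### 1.2 Computational context

The closest hardness result besides [1] is due to Jimenez, Kozachinskiy and Opazo [5]. Assuming one-way functions, they show that the $O(n^3)$ disjunctions of three literals admit no polynomial-time generator with polynomially many mistakes. Their examples come from a signing algorithm. The idea that privately signed examples can force superpolynomially many mistakes in the number of languages is thus already present there. Signatures also underlie hardness of learning to sample [6, 7]. What we add is a ceiling for all efficient enumerators and a construction that attains its exponent.

Other work studies membership-query limitations against unrestricted enumerations [8], or restricts the order of examples without restricting computation [9]. Bounding the adversary's computation follows Lipton's treatment of channels [10]. Naor and Rothblum [11] learn to imitate a randomized party, either with unbounded computation or in the absence of one-way functions. Our generator has bounded access to a random oracle, so imitation may be infeasible for it.

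| Reference | Setting | Mistakes for $N$ languages |
|---|---|---|
| [4] | both players unbounded | $O(\log N)$ |
| [1] | random oracle, precommitted order | at least $N^{c}$ for $c<1/(d+1)$ |
| [5] | finite languages, one-way functions | superpolynomial in $N$ |
| **This paper** | degree-$e$ enumerator, $d\ge e+2$ | $2^{(1+o(1))N/(d-e)}$; lower bound relative to a random oracle |

Several ingredients are borrowed. The construction uses Lamport's hash commitments [12] and proofs of work [13]. That a short key can authenticate doubly exponentially many messages is familiar from [14, 15]. Aggregating simulated data and choosing a random iterate is an idea from imitation learning [16]. The planting argument and the almost-sure conversion follow [1].

**Scope and open directions.** The lower bound concerns expected mistakes of uniform generators in the random-oracle model. The upper bound requires $d\ge e+2$ and makes no claim about unrestricted enumerators.

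**Organization.** Section 2 defines the model and the collection. Section 3 proves both bounds. Section 4 identifies enumerators that cannot reach the second exponential, and Section 5 lists open problems.

## 2 Model and preliminaries

Throughout, $N=2^\lambda$ and $[m]=\{1,\dots,m\}$.

### 2.1 The generation game

A *recognizable collection* is given by an oracle machine that decides whether $x\in L_b$ in time polynomial in $|b|+|x|$. At length $\lambda$, the targets are the infinite languages $L_b$ with $b\in\{0,1\}^\lambda$.

**Definition 2.1 (Game and generators [1]).** The generator receives $1^\lambda$ and outputs $a_0$. In round $t\ge1$ it receives a new example $x_t\in L_b$ and outputs $a_t$. Every element of $L_b$ eventually appears. Output $a_t$ is a *mistake* if $a_t\notin L_b\setminus\{x_1,\dots,x_t\}$, and no feedback is given.

A generator is a single probabilistic oracle machine that keeps state between rounds and always halts on each output. It has *degree $d$* if it makes at most $r(\lambda)(t+1)^d$ queries for output $t$, for some polynomial $r$. It is *polynomial-query* if it has some degree. Its other computation is free.

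We write $\bot$ for an output that lies in no language. The *trace* of a string and the *version space* of a history $h_t=(x_1,\dots,x_t)$ are
$$\tau(x)=\{b\in\{0,1\}^\lambda:x\in L_b\},\qquad V(h_t)=\bigcap_{s\le t}\tau(x_s).$$
The empty history has all seeds in its version space. A collection has *closure dimension zero* [3] if, for every nonempty finite set contained in some language, the languages containing that set have infinite intersection.

### 2.2 Efficient enumerators

**Definition 2.2 (Enumerator and degree).** An *efficient enumerator* is a probabilistic interactive oracle machine with input $b$ and a private random tape. In round $t\ge1$ it receives $a_{t-1}$ and outputs $x_t$ in time $\mathrm{poly}(\lambda,t)$. For the oracle under consideration, every execution lists $L_b$ without repetition. It is *oblivious* if it ignores the generator's outputs.

It has *degree $e$* if, for some constant $\kappa$, computing $x_t$ and running the $N$ membership tests for $\tau(x_t)$ always takes at most $N^\kappa t^e$ queries.

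The canonical enumeration of [1] is deterministic and has degree $0$.

### 2.3 Random oracle and modified graph collection

As in [1], the random oracle assigns independent uniform values $H(b,i)\in\{0,1\}^{|b|}$ to all nonempty strings $b$ and positive integers $i$. Tuples are identified with positive integers by an efficient injective encoding.

Fix $e\ge0$ and $\lambda\ge8$. Let $J$ be the least power of two with $J\ge\lambda$, and let $B=N/J$. Split the seeds into consecutive *blocks* $S_1,\dots,S_J$ of size $B$. For each *scale* $j\in[J]$, put
$$T_j=2^{jB},\qquad w_j=(e+1)jB-B.$$
Let $n=(e+2)N$, and define
$$\mathsf{Com}(u,s)=H(0^n,\langle u,s\rangle),\qquad \mathsf{Col}(z)=H(1^n,z).$$
These two functions and the length-$\lambda$ rows of $H$ are mutually independent.

A *label of scale $j$* is a tuple $z=(j,v,y_1,\dots,y_{T_j})$ with $v\in[T_j^{e+1}]$ and $y_u\in\{0,1\}^n$. Read the first $N$ bits of $\mathsf{Col}(z)$ as a coloring $\chi_z:\{0,1\}^\lambda\to\{0,1\}$. The label is *admissible* if $\chi_z$ has exactly $B/2$ zeros in every block and the next $w_j$ bits of $\mathsf{Col}(z)$ are zero.

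There are two kinds of special index of scale $j$.

- A *tick* is a pair $(j,u)$ with $u\in[3T_j]$.
- An *opening* is a triple $(z,u,s)$, where $z$ is a label of scale $j$, $u\in[T_j]$ and $s\in\{0,1\}^n$. It is *good* if $z$ is admissible and $\mathsf{Com}(u,s)=y_u$.

**Definition 2.3 (The collection $\mathcal C_e$).** Writing $0,1,2$ as $\lambda$-bit strings, let
$$
f_b(i)=\begin{cases}
2&\text{if $i$ is a tick or good opening of scale $j$, and } b\in S_j,\\
0&\text{if $i$ is a tick of scale $j$, and } b\notin S_j,\\
\chi_z(b)&\text{if $i=(z,u,s)$ is a good opening of scale $j$, and } b\notin S_j,\\
H(b,i)&\text{otherwise.}
\end{cases}
$$
For $\lambda<8$, let $f_b(i)=H(b,i)$. The collection $\mathcal C_e$ consists of the graphs $L_b=\{\langle\lambda,i,f_b(i)\rangle:i\ge1\}$.

**Definition 2.4 (The enumerator $A_e$).** Choose $j\in[J]$ uniformly and put $T=T_j$. Reveal the points of $L_b$ in the following index order.

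1. In each round $t\le3T$, reveal the tick $(j,t)$.
2. During round $T+u$, for $u\in[T]$, draw a uniform secret $s_u\in\{0,1\}^n$ and compute $y_u=\mathsf{Com}(u,s_u)$.
3. During rounds $2T+1,\dots,3T$, test the labels $(j,v,y_1,\dots,y_T)$ in increasing order of $v$, at a rate of $T^e$ per round. Stop testing at the first admissible label $z$.
4. If such a label was found, reveal the opening $(z,u,s_u)$ in round $3T+u$, for $u\in[T]$.
5. In all remaining rounds, reveal the least unused index.

For $\lambda<8$, only the last rule is used.

## 3 The separation

Lemma 3.1 records the efficiency and information-theoretic properties of the construction. Lemma 3.2 and Theorem 3.3 give the floor. Lemma 3.4 and Theorem 3.5 give the ceiling.

**Lemma 3.1 (Construction).**

1. The value $f_b(i)$ is computable in time $\mathrm{poly}(\lambda+\log i)$ with at most three queries.
2. The machine $A_e$ is an efficient oblivious enumerator of degree $e$. It makes at most $\max\{3,t^e\}$ queries in round $t$, and its index order does not depend on $b$.
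3. Almost surely, $\mathcal C_e$ has closure dimension zero, and an unbounded generator makes no mistakes on any target under any enumeration.

*Proof.* (1) Ticks are recognized by comparing binary numbers and their lengths, without queries. A well-formed opening has at least $n$ bits, so there is time to query $\mathsf{Com}$ and $\mathsf{Col}$ and inspect the answers. One further query gives $H(b,i)$.

(2) Secrets and labels are handled only in rounds $t>T\ge2^B\ge N$, where their lengths are polynomial in $t$. Rule 2 uses one query per round and rule 3 uses at most $T^e\le t^e$. Evaluating a tick needs no query. A trace costs at most $3N$ queries. Rule 5 makes the enumeration complete.

(3) Each length has finitely many ticks and openings. At every other index, all $N$ rows agree with probability $N^{-(N-1)}>0$, independently across indices. By the second Borel–Cantelli lemma, almost surely the languages of each length have infinitely many common points. Languages of different lengths are disjoint, so the closure dimension is zero. An unbounded generator always outputs an unrevealed common point. ∎

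For the next lemma, fix a generator $G$ of degree $d\ge e+1$, with polynomial $r$. Put
$$D=d-e,\qquad j=\lfloor(J-3)/D\rfloor,\qquad T=T_j.$$
For large $\lambda$ we have $j\ge1$, and
$$T^D\le2^{N-3B},\qquad T\ge2^{N/D-4B}.\tag{3.1}$$

Run $A_e$ conditioned on choosing scale $j$. If it finds a label $z$, let
$$V=\{b\notin S_j:\chi_z(b)=0\}.$$
This set contains exactly half of each block other than $S_j$. All targets in $V$ give the same first $4T$ examples, so they give the same run of $G$ up to that point. Call an output *safe* if it is a mistake for no target in $V$.

**Lemma 3.2 (No safe output after the ticks).** For all large $\lambda$, the following event has probability at least $1-2^{-B/2}$ over $H$ and both random tapes: a label is found, and no output $a_t$ with $3T\le t<4T$ is safe.

*Proof.* **Step 1 (a label is found).** A uniform coloring is balanced on every block with probability at least $(B+1)^{-J}\ge2^{-2\lambda^2}$. Also $2^{-w_j}=2^B/T^{e+1}$. Hence all $T^{e+1}$ candidate labels are inadmissible with probability at most $\exp(-2^{B-2\lambda^2})$. This is at most $2^{-B}$ for large $\lambda$.

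The enumerator is oblivious, so we may carry out its search before running $G$. Assume from now on that the search succeeds.

**Step 2 (three bad events).** Modify $G$ so that, immediately after an output $\langle\lambda,i,w\rangle$, it queries $H(0^\lambda,i)$. If $i$ is an opening, it also makes the associated $\mathsf{Com}$ and $\mathsf{Col}$ queries. Its outputs are unchanged. Through output $a_{4T-1}$ it makes at most
$$Q=(r(\lambda)+3)(4T)^{d+1}$$
queries. Consider the following events during that period.

- $E_1$: it queries an entry of a length-$\lambda$ column $H(\cdot,i)$ that is constant on $V$.
- $E_2$: it queries $\mathsf{Col}(z')$ for an admissible label $z'\ne z$ of scale $j$ whose coloring is constant on $V$.
- $E_3$: it makes a query $\mathsf{Com}(u,s)$ with $u\in[T]$ and answer $y_u$ while the index $(z,u,s)$ is unrevealed.

A safe output at a time $3T\le t<4T$ has an unrevealed index $i$ for which $b\mapsto f_b(i)$ is constant on $V$. This index cannot be a tick or good opening of a scale $j'\ne j$. Such an index has value $2$ on $V\cap S_{j'}$ and values in $\{0,1\}$ on the rest of $V$, and both sets are nonempty. It cannot be a tick of scale $j$, because all of those have been revealed.

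A good opening of scale $j$ gives $E_3$ if its label is $z$, and $E_2$ otherwise. Every remaining index gives $E_1$. Thus a safe output implies $E_1\cup E_2\cup E_3$.

**Step 3 (columns and labels).** Condition on the enumerator's search, which fixes $V$. Sample a whole column when one of its entries is first queried. It is constant on $V$ with probability $N^{-(|V|-1)}$. Since $|V|=(N-B)/2$, this is at most $2^{-n}$ for large $\lambda$. Therefore $\mathbb P[E_1]\le Q2^{-n}$.

The labels tested by the enumerator before $z$ are inadmissible. Every untested label has a uniform value when first queried. A coloring that is balanced on each block and constant on $V$ must equal $\chi_z$ or $1-\chi_z$ on all $N-B$ seeds outside $S_j$. Consequently,
$$\mathbb P[E_2]\le Q\cdot2^{1-(N-B)}\cdot2^{-w_j}=\frac{2Q\,2^{2B-N}}{T^{e+1}}.$$

**Step 4 (commitments).** Now condition only on $y_1,\dots,y_T$ and the enumerator's $\mathsf{Col}$ answers. The secrets remain independent and uniform. The function $\mathsf{Com}$ is distributed as an independent random function $g$ with each value at $(u,s_u)$ overwritten by $y_u$.

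Define a shadow run, cut off after $Q$ queries. It answers $\mathsf{Com}(u,s)$ by $y_u$ if $(z,u,s)$ has been revealed, and by $g(u,s)$ otherwise. In this run every unrevealed secret is uniform given the generator's view. Each query therefore hits an unrevealed pair $(u,s_u)$ with probability at most $2^{-n}$. Each new query to $g(u,\cdot)$ returns $y_u$ with probability $2^{-n}$.

If neither event occurs, the real and shadow runs coincide and $E_3$ fails. Hence $\mathbb P[E_3]\le2Q2^{-n}$.

**Step 5 (summing).** Since $T\le2^N$, we have $2^{-n}\le2^{-N}/T^{e+1}$. By (3.1), the three events have total probability at most
$$\frac{5Q\,2^{2B-N}}{T^{e+1}}=5(r(\lambda)+3)4^{d+1}\,T^D2^{2B-N}\le5(r(\lambda)+3)4^{d+1}\,2^{-B}.$$
Add the failure probability from Step 1. Because $B\ge N/(2\lambda)$, the sum is at most $2^{-B/2}$ for large $\lambda$. ∎

**Theorem 3.3 (Almost-sure doubly exponential floor).** Fix $e\ge0$. Almost surely over $H$, the following holds for every integer $d\ge e+1$, every generator of degree $d$ and all large $\lambda$. Against $A_e$ on a uniformly random target of $\mathcal C_e$ of length $\lambda$, the expected number of mistakes in the first $2^{N/(d-e)}$ outputs is at least
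$$2^{N/(d-e)-5N/\lambda}.$$

*Proof.* Fix $G$ and $d$. Let $\phi_\lambda(H)$ be the probability, over the two tapes and given scale $j$, that the event of Lemma 3.2 fails. Markov's inequality gives
$$\mathbb P_H[\phi_\lambda\ge1/2]\le2^{1-B/2}$$
for large $\lambda$. This bound is summable. By the first Borel–Cantelli lemma, almost surely $\phi_\lambda(H)<1/2$ for all large $\lambda$.

Fix such an oracle, and use the same tapes for all targets. With probability at least $1/(2J)$, the enumerator chooses scale $j$ and the event of Lemma 3.2 occurs. Each of the $T$ outputs in the window is then a mistake for at least one target. By (3.1), the average over targets of the expected number of mistakes is at least
$$\frac{T}{2JN}\ge2^{N/D-5B}\ge2^{N/D-5N/\lambda}$$
for large $\lambda$. Also $4T\le2^{N/D}$ for large $\lambda$. There are countably many pairs $(G,d)$, so one probability-one event serves them all. ∎

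We turn to the ceiling. Fix an arbitrary recognizable collection and an arbitrary oracle.

A *pool* is a finite set of strings stored with their traces. Let $R(P,h)$ be the first string $x\in P$, in length-lexicographic order, that does not occur in $h$ and satisfies $\tau(x)\supseteq V(h)$. If there is none, let $R(P,h)=\bot$. On a valid history, any answer other than $\bot$ is correct.

Call round $t$ *stalled* if $a_t=\bot$ and $V(h_{t+1})=V(h_t)$. The version space can shrink at most $N-1$ times. Hence a generator whose outputs are $\bot$ or values of $R$ makes at most $N-1$ mistakes outside stalled rounds.

Suppose the generator's responses in rounds $t<T$ have been fixed as functions of the history. A *$K$-stage rehearsal* for rounds $[T,2T)$, against a finite list of machines, proceeds as follows.

1. Set $P_1=\varnothing$.
2. In stage $k=1,\dots,K$, play one game with fresh coins against each listed machine, until it produces $x_{2T}$. Use the fixed responses before round $T$ and $R(P_k,\cdot)$ from then on. Add all examples from these games to $P_k$ to form $P_{k+1}$.
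3. Return $P_{k^*}$ for a uniformly random $k^*\in[K]$.

**Lemma 3.4 (Rehearsal makes stalls rare).** Suppose the list contains an enumerator $A$ of $L_b$. Play an independent game against $A$, using the fixed responses before round $T$ and the returned pool in $[T,2T)$. The expected number of stalled rounds in $[T,2T)$ is at most $2^NT/K$.

*Proof.* Let $Z_k$ count the stalled rounds in $[T,2T)$ in the stage-$k$ game against $A$. Given $P_k$, that game has the same law as the independent game with $k^*=k$. Both use fresh coins for $A$ and identical response functions, so this holds for adaptive $A$ as well. The expectation in question is therefore $\frac1K\sum_k\mathbb E[Z_k]$.

Suppose the stage-$k$ game stalls at round $t$ with version space $U$. Its examples $x_1,\dots,x_{t+1}$ are distinct, and each has a trace containing $U$. They all belong to every later pool.

A later game with version space $U$ at round $t$ has revealed only $t$ strings. One of these $t+1$ examples is therefore available, and that game does not stall at round $t$. Each pair $(U,t)$ is thus counted in at most one stage, which gives $\sum_kZ_k\le2^NT$. ∎

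**Theorem 3.5 (Universal ceiling).** Fix a recognizable collection and integers $e\ge0$ and $d\ge e+2$. There is a generator making at most $(t+1)^d$ queries for output $t$ with the following property. For every oracle, every efficient enumerator of degree $e$ and all large $\lambda$, its expected total number of mistakes on every target is at most
$$2^{N/(d-e)+O(\lambda^2)}.$$
The threshold on $\lambda$ depends on the enumerator, but not on the oracle or target.

*Proof.* **Setup.** Put
$$D=d-e,\qquad m=\lambda N,\qquad c=2^{\lambda^2},\qquad M=2^{d+e+3}mc.$$
Let $T_0$ be the least power of two with $T_0^D\ge M$, and note that $T_0\ge4$. For each power of two $T\ge T_0$, let $K(T)$ be the largest power of two not exceeding $T^D/M$.

The list consists of the first $\lambda$ probabilistic interactive oracle machines, each started on each of the $N$ seeds. A simulated game is abandoned in round $t$ if the machine takes more than $2^\lambda t^\lambda$ steps in that round, or if computing $x_t$ and its trace needs more than $ct^e$ queries. Earlier examples from that game are kept. For large $\lambda$, any fixed efficient enumerator of degree $e$ is on the list and is never abandoned.

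> **Algorithm 1: Generation by rehearsal.**
>
> 1. In rounds $t<T_0$, output $\bot$.
> 2. For each power of two $T\ge T_0$, use rounds $[T/2,T)$ to run a $K(T)$-stage rehearsal for $[T,2T)$, spreading its queries evenly. Call the returned pool $P^{(T)}$.
> 3. In each round $t\ge T_0/2$, compute the traces of up to two oldest unprocessed real examples. Allow $ct^e$ queries for each. If this allowance is exceeded, output $\bot$ from then on.
> 4. In round $t\in[T,2T)$, output $R(P^{(T)},h_t)$.

The fixed responses in line 2 are those given by line 1 and the earlier pools.

**Step 1 (the budget).** The rehearsal for $[T,2T)$ makes at most
$$K(T)\,m\,c\,(2T)^{e+1}\le\tfrac12(T/2)^{d+1}$$
queries. Spread over $T/2$ rounds, this is at most $\frac12(t+1)^d$ per round.

For $t\ge T_0/2$ we have $t^D\ge2^{-D}M\ge4c$. Line 3 therefore uses at most $2ct^e\le\frac12(t+1)^d$ queries. Against the fixed enumerator its allowance is never exceeded, and it has processed the entire history in every round $t\ge T_0$.

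**Step 2 (the mistakes).** The rehearsals never use the real examples. After conditioning on the earlier pools, Lemma 3.4 therefore applies to each interval $[T,2T)$.

Let $T_1$ be the least power of two with $T_1^D\ge2^NM$. For $T\ge T_1$, the bound $K(T)\ge T^D/(2M)$ shows that the expected number of stalls in $[T,2T)$ is at most
$$2^{N+1}M\,T^{1-D}\le2T_1(T_1/T)^{D-1}.$$
Since $D\ge2$, these terms sum to at most $4T_1$ over $T=T_1,2T_1,4T_1,\dots$.

Count every round before $T_1$ as a mistake, and add the rounds in which the version space shrinks. The expected total is at most
$$5T_1+N\le10(2^NM)^{1/D}+N=2^{N/D+O(\lambda^2)}.\qquad∎$$

**Theorem 3.6 (The price of an efficient enumerator).** Fix an integer $e\ge0$. Almost surely over the random oracle, $\mathcal C_e$ has the following properties.

1. **(Recognizable.)** Membership is decidable in polynomial time with at most three queries.
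2. **(Zero mistakes without a budget.)** The closure dimension is zero, and an unbounded generator never errs.
3. **(Doubly exponential mistakes with a budget.)** For each integer $d\ge e+2$, every generator of degree $d$ makes at least $2^{(1-o(1))2^\lambda/(d-e)}$ expected mistakes on some target against $A_e$. Some generator of degree $d$ makes at most $2^{(1+o(1))2^\lambda/(d-e)}$ on every target, against each efficient enumerator of degree $e$.

The upper bound in (3) holds for every recognizable collection relative to every oracle.

*Proof.* Intersect the probability-one events of Lemma 3.1 and Theorem 3.3, and apply Theorem 3.5. ∎

**Remark 3.7 (Polynomial time).** To play against one fixed enumerator, list only its $N$ seeded copies and take $m=N$ and $c=N^\kappa$. Rehearsals begin only when $N\le\mathrm{poly}(t)$, so Algorithm 1 then runs in time $\mathrm{poly}(\lambda,t)$. Without an oracle we may take $e=0$ and $d$ arbitrarily large. Hence, for every recognizable collection, efficient enumerator and $\varepsilon>0$, some polynomial-time generator makes at most $2^{\varepsilon2^\lambda}$ expected mistakes at all large lengths. This needs no complexity assumption.

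## 4 Enumerators that stop at one exponential

The index order of $A_e$ does not depend on the target, but it uses both private coins and the oracle. We show that neither can be dropped. The tool is the classical mixture bound of Solomonoff [17]; part (c) of Proposition 4.2 follows the approach of [11].

Fix an oracle and an oblivious enumerator. Let $\mu_b$ be the law of its example sequence on seed $b$, and let $\bar\mu=\frac1N\sum_b\mu_b$.

**Lemma 4.1 (Predictive sampling).** Drawing $a_t$ from the next-example law $\bar\mu(\cdot\mid h_t)$ gives at most $\ln N$ expected mistakes on every target.

*Proof.* The sampled string is never in $h_t$. Its mistake probability on target $b$ is therefore $\eta_t=1-\bar\mu(L_b\mid h_t)$. Since $\mu_b(\cdot\mid h_t)$ is supported on $L_b$,
$$\mathrm{KL}\big(\mu_b(\cdot\mid h_t)\,\|\,\bar\mu(\cdot\mid h_t)\big)\ge-\ln(1-\eta_t)\ge\eta_t.$$
By the chain rule and $\bar\mu\ge\mu_b/N$, the expected sum of these divergences over any finite horizon is at most $\ln N$. ∎

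We also use the theorem of Impagliazzo and Luby [18] in its usual form. Suppose infinitely-often one-way functions do not exist, and let $F$ be a polynomial-time function family indexed by unary parameters. Then there is a probabilistic polynomial-time algorithm $I$ such that, for all parameters, all $\ell$ and uniform $X$, the pairs $(X,F(X))$ and $(I(F(X),1^\ell),F(X))$ are within total variation distance $1/\ell$. The algorithm $I$ also receives the parameters.

**Proposition 4.2.** Fix a recognizable collection, an efficient oblivious enumerator $A$, and $\varepsilon>0$. In each case below, some polynomial-query generator makes at most $2^{\varepsilon\lambda}+\lambda+3$ expected mistakes against $A$ on every target.

- **(a)** $A$ is deterministic.
- **(b)** The languages are graphs of functions computable in polynomial time with the oracle, and $A$ chooses its index order without using the seed or the oracle.
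- **(c)** There is no oracle, and infinitely-often one-way functions do not exist. In this case the generator runs in polynomial time.

*Proof.* We may assume that $1/\varepsilon$ is an integer. Output $\bot$ while $t<N^\varepsilon$. Afterwards $N$ is polynomial in $t$. By Lemma 4.1, it suffices to sample $\bar\mu(\cdot\mid h_t)$ with total variation error at most $(t+1)^{-2}$, on average over $h_t\sim\mu_b$. These errors sum to less than $2$. On histories that $A$ cannot produce, the generator is cut off at its budget.

For (a), run $A$ through round $t+1$ on all $N$ seeds. Choose a uniformly random run that matches $h_t$, and output its next example.

For (b), the posterior seed is uniform on $V(h_t)$ and independent of the next index. Computing $V(h_t)$ takes polynomially many queries. The conditional law of the next index is found without queries by listing the finitely many relevant random tapes. Sample a seed and an index, and evaluate the corresponding point. In (a) and (b), finitely many fair coins give the required accuracy.

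For (c), let $F_{\lambda,t}(b,\rho)=h_t$, where $\rho$ is a tape long enough for $t+1$ rounds. Invert $F_{\lambda,t}$ with $\ell=N(t+1)^2$, and run the resulting pair through round $t+1$. The average error under $\bar\mu$ is at most $1/\ell$. Since $\mu_b\le N\bar\mu$, the average error under $\mu_b$ is at most $(t+1)^{-2}$. ∎

Case (b) covers the polynomial-time precommitted schedules of [1]. For those schedules, the generator-dependent single exponential found there is a limitation of every efficiently evaluable graph collection.

## 5 Discussion

**What the two bounds say.** An efficient enumerator can hold secrets far longer than the seed, and the generator may be unable to recover them at any time that matters. The ceiling holds because recovery is unnecessary. Any simulated game that reaches the same version space supplies valid outputs, and there are at most $2^N$ version spaces. The floor shows that nearly all of this count can be used against the generator.

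**Scope of the mechanism.** Theorem 3.3 bounds an expectation, as does the main theorem of [1]. Its proof shows that each output in a long window fails for at least one target. It does not show that a typical run errs in a constant fraction of those rounds.

**Other open problems.** The floor holds for $d=e+1$, but the series in Theorem 3.5 diverges there, and we do not know the correct bound in that case. It is also open whether the exponent can be attained by a natural class of languages, or in the standard model with running time in place of queries. By Proposition 4.2(c), a standard-model version with an oblivious enumerator would imply infinitely-often one-way functions.
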